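# Voronoï quantization of a box: the exact order of the edge effect, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\min E_n^\alpha$ be the least mean $\alpha$-th power of the distance from a uniform point of $[0,1]^d$ to a set of $n$ nodes. By Zador's theorem, $n^{\alpha/d}\min E_n^\alpha$ has a limit $J_{\alpha,d}$. For $0<\alpha\le 2$, we prove that it exceeds this limit by a relative amount between $c\,n^{-1/d}$ and $K n^{-1/d}$, for every $n\ge1$ and every $d\ge2$. The positive constants $c$ and $K$ depend on $\alpha$ only. The result extends to boxes of unit volume with sides at least $n^{-1/d}$, where the excess scales with the area of the boundary. The lower bound relies on sliding a quantizer along its mirror image, and requires no knowledge of the optimal tessellations. For $\alpha\le1$, we deduce the number of nodes per axis needed to integrate $\alpha$-Hölder functions on the cube, in terms of $J_{\alpha,d}$ and up to an additive constant independent of $d$.

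## 1 Introduction, definitions and notations

Space quantization replaces an integral by a sum over $n$ nodes, each weighted by the volume of its Voronoï cell. Pagès [14] bounds the error of this formula by a potential $E_n^\alpha$ and tabulates $\min E_n^2$ on the unit square for $n\le100$. He observes that the optimal tessellations look hexagonal away from the edges, and that $n\min E_n^2$ approaches its limit very slowly. On the unit interval, by contrast, $n^{\alpha}\min E_n^\alpha$ does not depend on $n$. Our aim is to measure the price of the boundary in all dimensions, since the method is meant for large $d$ and moderate $n$.

Two theories describe $\min E_n^\alpha$, each in its own limit.

The first one fixes $d$ and lets $n$ grow. It provides the limit $J_{\alpha,d}$ (cf. [7], [8], [15]). In the plane, Fejes Tóth's inequality [6] identifies this limit, and a patch of hexagons gives a relative remainder $O(n^{-1/2})$. For $d\ge3$, to our knowledge, neither the constant nor the optimal pattern is known (see [3] for recent local results when $d=3$). Upper bounds of power type on the remainder exist in the related problem of polytopal approximation (cf. [5]). A lower bound is more delicate, since one has to compare with an unknown number.

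The second one, rate distortion theory, lets $d$ grow while the number $n^{1/d}$ of nodes per axis stays fixed (cf. [4], and [11], [12] for finite $d$). It uses volumes of balls and random nodes. These tools locate $J_{\alpha,d}$ only within a factor $1+O(1/d)$, so they cannot detect the boundary once $n^{1/d}$ is much larger than $d$. Explicit designs in high dimensional cubes are studied in [13].

We know of no earlier lower bound of the right order for $d\ge3$, nor of a two-sided bound uniform in $d$ and $n$. Our setting is the following.

- A box $C\subset\mathbb R^d$ of volume 1, with the Lebesgue measure. Its boundary has area $|\partial C|$, equal to $2d$ for $C=[0,1]^d$.
- An exponent $\alpha\in\,]0,2]$ and the potential
$$E_n^\alpha(x)=\int_C\min_{1\le i\le n}|x_i-\omega|^\alpha\,d\omega ,$$
where $|\cdot|$ is the Euclidean norm. By projection, its minima over $C^n$ and over $(\mathbb R^d)^n$ agree.
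- Zador's constant. For $C=[0,1]^d$, with $b_d$ the volume of the unit ball,
$$J_{\alpha,d}=\lim_n n^{\alpha/d}\min E_n^\alpha=\inf_n n^{\alpha/d}\min E_n^\alpha,\qquad \frac{d}{d+\alpha}\le b_d^{\alpha/d}J_{\alpha,d}\le\Gamma\Big(1+\frac\alpha d\Big). \tag{1}$$

The facts in (1) are classical (cf. [7], [15]). They come from subdividing the cube, from comparing cells with balls and from independent uniform nodes, and they hold for all $\alpha>0$. We use no other result on quantization.

Our question is then: "How large is the relative excess
$$\Delta_n(C)=\frac{n^{\alpha/d}\min E_n^\alpha}{J_{\alpha,d}}-1,$$
as a function of both $n$ and $d$?"

## 2 The edge effect: the main result

**Theorem 1** *Let $\alpha\in\,]0,2]$. There are constants $0<c_\alpha\le K_\alpha<\infty$, depending on $\alpha$ only, such that for every $d\ge2$ and every $n\ge1$,*
$$c_\alpha\, n^{-1/d}\le\Delta_n([0,1]^d)\le K_\alpha\, n^{-1/d}.$$
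*More generally, if $C$ is a box of volume 1 whose sides are all at least $n^{-1/d}$, then*
$$c_\alpha\frac{|\partial C|}{2d}\,n^{-1/d}\le\Delta_n(C)\le K_\alpha\frac{|\partial C|}{2d}\,n^{-1/d}.$$

In particular, the infimum in (1) is never attained when $d\ge2$. On the cube, Zador's formula has relative accuracy $\eta$ as soon as $n\ge(K_\alpha/\eta)^d$, and never when $n<(c_\alpha/\eta)^d$. For numerical integration, the theorem says that the boundary costs a constant number of nodes per axis.

**Corollary 2** *Let $\alpha\in\,]0,1]$, $d\ge2$ and $\varepsilon>0$. Let $n(\varepsilon,d)$ be the least $n\ge1$ for which some formula $\sum_{i\le n}\pi_if(x_i)$ integrates on $[0,1]^d$, with error at most $\varepsilon$, every $f$ of $\alpha$-Hölder coefficient at most 1. Then, with positive constants depending on $\alpha$ only,*
$$c'_\alpha\le n(\varepsilon,d)^{1/d}-(J_{\alpha,d}/\varepsilon)^{1/\alpha}\le K'_\alpha .$$

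*Proof.* Voronoï weights give an error at most $E_n^\alpha(x)$. No weights do better, because $\min_i|x_i-\cdot\,|^\alpha$ is admissible and vanishes at the nodes. So $n(\varepsilon,d)$ is the least $n$ with $\min E_n^\alpha\le\varepsilon$. Now
$$n^{1/d}-(J_{\alpha,d}/\min E_n^\alpha)^{1/\alpha}=n^{1/d}\big(1-(1+\Delta_n)^{-1/\alpha}\big),$$
which lies between two positive constants by Theorem 1. Rounding $n$ up to an integer changes $n^{1/d}$ by at most 1. ∎

Several ideas in the proof of Theorem 1 have precedents. Section 3 adapts Zador's random nodes [15] and the dual bounds of rate distortion theory [4], [12]. Inserting and deleting nodes to control an optimal quantizer is a device of Gruber [9]. Comparing energies under several boundary conditions is in the spirit of Alberti, Choksi and Otto [2]. Agrell and Allen [1] improve product lattices by shifting their layers, and Section 4 makes such a shift quantitative for a configuration of unknown structure.

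From now on, $c$ and $K$ denote positive constants that **depend on $\alpha$ only** and may change from line to line. Numbered constants are fixed, and also depend on $\alpha$ only. Subscripts on points denote coordinates, and $D_X(y)=\min_{x\in X}|y-x|^2$. Set
$$\theta=\frac1{\pi e},\quad A=\frac\theta2(d+\ln d),\quad \psi(t)=\frac{2A}{\alpha}\Big(\frac tA\Big)^{\alpha/2},\quad J=\frac2\alpha A^{1-\alpha/2}J_{\alpha,d},\quad \lambda=\frac{\alpha J}{d}.$$
The number $A\in[d/18,d/12]$ is roughly the squared radius of the ball of volume 1. The function $\psi$ is the multiple of $t^{\alpha/2}$ with slope 1 at $A$.

For a box $B=\prod_j[0,L_j]$, put $S=S(B)=\sum_j1/L_j$. If its volume $|B|=n$ is an integer, put
$$e(B)=\min_{\#X\le n}\frac1n\int_B\psi(D_X).$$
For $B=n^{1/d}C$ we have $L_j\ge1$, $S=\frac12|\partial C|n^{-1/d}$ and $\Delta_n(C)=\frac{\alpha}{\lambda d}(e(B)-J)$. We will see that $\lambda\in[\frac1{18},\frac12]$. So Theorem 1 amounts to $cS\le e(B)-J\le KS$.

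For boxes of integer volume with all sides at least 1, we will prove
$$cS-K\le e(B)-J\le K(1+S), \tag{2}$$
$$e(B)-J\ge cS\quad\text{if }S\le1, \tag{3}$$
$$e(B)-J\le KS\quad\text{if }S\le S_0, \tag{4}$$
for some constant $S_0>0$.

These estimates imply the theorem. The upper bound follows from (2) and (4). The lower bound follows from (2) when $S$ exceeds a large enough integer $q$, depending on $\alpha$ only. If $S\le q$, tile $qB$ with copies of $B$. Then $e(B)\ge e(qB)\ge J+cS/q$ by (3).

## 3 Application of volume estimates: proof of (2)

The function $\psi$ is increasing and concave, with $\psi(0)=0$. We have $\psi'(A+t)=(1+t/A)^{\alpha/2-1}$ and $A\ge1/9$. Hence
$$t-\frac{2t^2}A\le\psi(A+t)-\psi(A)\le t\quad(t\ge-A/2),\qquad \psi'(A+t)\ge\frac1{1+9t}\quad(t\ge0), \tag{5}$$
$$(\psi(u)-\psi(t))_+\le\frac{\psi(u)}u(u-t)_+\le\frac4\alpha(u-t)_+\qquad(u\ge A/2,\ t\ge0). \tag{6}$$

**Lemma 3** *(i) For every integer $m\in[d/2,d]$ and every real $a$,*
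$$b_m(A+a)_+^{m/2}\le e^{\frac{d-m}2+\frac a\theta},\qquad \int_{\mathbb R^m}(A+a-|z|^2)_+\,dz\le\theta\, e^{\frac{d-m}2+\frac a\theta}.$$
*(ii) For $t\ge0$, $\ b_d(A+t)^{d/2}\ge(1+t)/3$.*

*Proof.* Stirling's formula gives
$$e^{-1/(6m)}\le b_m\sqrt{\pi m}\,\Big(\frac m{2\pi e}\Big)^{m/2}\le1. \tag{7}$$
The first bound in (i) follows from $t^{m/2}\le(\frac{m\theta}{2e})^{m/2}e^{t/\theta}$ and $e^{A/\theta}=\sqrt d\,e^{d/2}$. Integrating it in $a$ gives the second.

For (ii), use (7) and $\ln(1+u)\ge u-u^2/2$ to get
$$b_dA^{d/2}\ge\pi^{-1/2}\exp\Big(-\frac1{12}-\frac{\ln^2d}{4d}\Big)\ge\frac13.$$
Finally $(1+t/A)^{d/2}\ge1+t$ by Bernoulli's inequality. ∎

In particular $\frac13\le b_dA^{d/2}\le1$. Since $\Gamma\le1$ on $[1,2]$, (1) yields $\frac d{d+\alpha}\psi(A)\le J\le3^{\alpha/d}\psi(A)$. Therefore
$$|J-\psi(A)|\le\tfrac13,\qquad \tfrac1{18}\le\lambda\le\tfrac12. \tag{8}$$

We write $y=(y_1,y')$ and $B=[0,L_1]\times B'$. Any coordinate may play the role of the first one. The next lemma gives random nodes that are good at every point of a box, corners included.

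**Lemma 4** *Let $Q=I\times Q'$ be a box with sides $L_1,\dots,L_d$, and let $r>0$. There is a random set $Y$ with $\#Y\le12\prod_j(L_j/r+40)$ such that*
$$\mathbf E\,D_Y(y)\le r^2(A+6)+\operatorname{dist}(y_1,I)^2\qquad\text{for every }y\in\mathbb R\times Q'.$$

*Proof.* By scaling and translation, take $r=1$ and $Q=\prod_j[0,L_j]$. Let $\varphi(t)=e^{-|t|}-(-t-1)_+$, and consider the Poisson process on $\mathbb R^d$ with intensity
$$\prod_j\exp\big(\varphi(x_j)+\varphi(L_j-x_j)\big).$$
On $[0,L_j]$, the $j$-th factor is at most $1+4(e^{-x_j}+e^{x_j-L_j})$. At distance $p$ from this interval it is at most $e^2\min(1,e^{1-p})$. So its integral is at most $L_j+40$.

Add the midpoint grid of $Q$ with $\lfloor L_j\rfloor+1$ points on the $j$-th axis. The resulting set $Y_0$ satisfies $\mathbf E\#Y_0\le2\prod_j(L_j+40)$, and $D_{Y_0}\le d/4$ on $Q$.

Let $y\in Q$, $t\ge0$ and $R^2=A+t\le d/4$. A coordinate $W$ of a uniform point in the centred ball of radius $R$ is symmetric, and
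$$\mathbf EW^{2i}=\frac{(2i-1)!!\,R^{2i}}{(d+2)(d+4)\cdots(d+2i)}\le(2i-1)!!\,4^{-i}.$$
Thus $\mathbf E|W|\le\frac12$ and $\mathbf Ee^{-W}\le e^{1/8}$. For $a\ge0$, it follows that
$$\mathbf E\varphi(a+W)\ge e^{-a-1/2}-e^{-a-1+1/8}\ge0.$$
By Jensen's inequality, the intensity has mean at least 1 on the ball of centre $y$ and radius $R$. Lemma 3(ii) then gives $\mathbf P(D_{Y_0}(y)>A+t)\le e^{-t/3}$. For larger $t$ this probability is zero. Hence $\mathbf E(D_{Y_0}(y)-A)_+\le3$.

Condition on the event $\#Y_0\le4\prod_j(L_j+40)$, which has probability at least $\frac12$. Then $\mathbf ED_{Y_0}\le A+6$ on $Q$. Take for $Y$ the union of $Y_0$ and its projections on the two hyperplanes $\{y_1\in\partial I\}$. Pythagoras' theorem handles the points with $y_1\notin I$. ∎

**Proposition 5** *If $|B|=n$ and all $L_j\ge1$, then (2) holds.*

*Proof.* • *Majorization.* Let $Q$ be the product of the sides longer than 400, and let $d'$ be its dimension. Note that $|Q|\le n$. In each remaining direction, place all the nodes at the middle of the side. This adds at most $L_j^2/4\le K/L_j$ to the squared distance.

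If $d'\le1$, then $n$ equally spaced nodes give a squared distance at most 1 on $Q$. If $d'\ge2$, apply Lemma 4 in dimension $d'$ with $r^{d'}=12e^{400S(Q)}$. Since $S(Q)\le d'/400$, we have $1\le r<10$. Therefore
$$\#Y\le12\,r^{-d'}|Q|\,e^{40rS(Q)}\le n,\qquad r^2\le1+K(1+S)/d'.$$
The value of $A$ in dimension $d'$ is at most $\min(A,d'/12)$. So in all cases some set of at most $n$ nodes has mean squared distance at most $A+K(1+S)$ on $B$. We conclude by Jensen's inequality, (5) and (8).

• *Minorization.* Let $G(t)=e^{-t^2/\theta}$, $\eta=\frac1{100}$ and $g=1+\mathbf 1_{[0,\eta]}-\frac\eta2\mathbf 1_{[1/2,1]}$. We claim that for every real $a$,
$$\int_0^\infty g(t)G(t-a)\,dt\le\int_{\mathbb R}G=e^{-1/2}. \tag{9}$$
If $a\le1$ and $t\in[0,\eta]$, both $G(t-\eta-a)$ and $G(t-2\eta-a)$ are at least $\frac12G(t-a)$. So the mass missing on $[-2\eta,0]$ is at least the mass added on $[0,\eta]$. If $a>1$, the added mass is at most $\eta G(a-\eta)$. The mass removed on $[\frac12,1]$ is at least $\frac\eta4G(a-\frac12)$, which is larger. This proves (9).

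Order the sides increasingly and let $k=\lfloor d/2\rfloor$, so that $\sum_{j\le k}1/L_j\ge S/3$. Put $\Phi(y)=\theta\sum_{j\le k}\ln g(y_j)$, and note that $\Phi\ge-A/2$. Since $0<\int_0^1\ln g<\eta$, the mean of $\Phi$ on $B$ lies between $cS$ and $\eta A$. Its variance is at most $Kd$. By (5),
$$\frac1n\int_B\psi(A+\Phi)\ge\psi(A)+cS-K.$$

For any $x\in\mathbb R^d$, apply (6), then Lemma 3(i) in the last $d-k$ variables, then (9) in the first $k$. This gives
$$\int_B\big(\psi(A+\Phi(y))-\psi(|y-x|^2)\big)_+dy\le\frac{4\theta}\alpha\,e^{k/2}\prod_{j\le k}\int_0^\infty g(t)G(t-x_j)\,dt\le\frac{4\theta}\alpha .$$
Finally, for every set $X$,
$$\psi(D_X(y))\ge\psi(A+\Phi(y))-\sum_{x\in X}\big(\psi(A+\Phi(y))-\psi(|y-x|^2)\big)_+.$$
Integrating with $\#X\le n$ and using (8), we get $e(B)\ge J+cS-K$. ∎

We will also use Lemma 4 to replace the nodes that lie behind a wall. Suppose that $S(B)\le1$, $|I|\le3$ and $r\le1$. The set $Y$ attached to $I\times B'$ then satisfies
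$$\#Y\le K_0\,r^{-d}|B'|. \tag{10}$$
For $I=[0,1]$ and $r=1$, we call $Y$ a *patch* of the wall $\{y_1=0\}$. Patches of other walls are obtained by translation and reflection.

Let $y\in\mathbb R\times B'$ have $y_1=s\ge0$, and let $x\in\mathbb R^d$ have $x_1=-p\le0$. By Jensen's inequality, a patch satisfies
$$\mathbf E\psi(D_Y(y))-\psi(|y-x|^2)\le h(s,p,y'-x'),$$
where
$$h(s,p,z)=\big(\psi(A+6+(s-1)_+^2)-\psi((s+p)^2+|z|^2)\big)_+ .$$
Since $(s-1)_+^2-(s+p)^2\le1-2s-p^2$, inequality (6) and Lemma 3(i) with $m=d-1$ yield
$$\int_0^\infty\!\!\int_{\mathbb R^{d-1}}h(s,p,z)\,dz\,ds\le Ke^{-p^2}. \tag{11}$$

## 4 How to gain from a wall: sliding

We now let the number of nodes vary, at a price $\lambda$ each, and we allow some directions to be periodic. Let $P\subset\{1,\dots,d\}$. For a finite non empty set $X\subset\mathbb R^d$, put $\tilde X=X+\sum_{j\in P}L_j\mathbb Z\mathbf e_j$, and define
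$$F(B,P)=\min_X\frac1{|B|}\Big(\int_B\psi(D_{\tilde X})+\lambda\,\#X\Big).$$
Projecting in the non periodic directions and reducing modulo the periods, we may restrict to $X\subset B$. The price bounds $\#X$, so the minimum is attained. A *minimizer* will always be taken inside $B$.

**Lemma 6** *If $\#X\le\rho|B|$, then $\frac1{|B|}\int_B\psi(D_{\tilde X})\ge J-\lambda\ln\rho$. Consequently $F(B,P)\ge J+\lambda$.*

*Proof.* Making all directions periodic can only decrease $D_{\tilde X}$. The points of $\tilde X$ within distance $\operatorname{diam}B$ of $[0,T]^d$ then include a nearest node for each point of that cube. There are at most $(\rho+o(1))T^d$ of them. Letting $T\to\infty$ in (1), the mean of $\psi(D_{\tilde X})$ is at least $J\rho^{-\alpha/d}\ge J-\lambda\ln\rho$. The last claim follows from $\rho-\ln\rho\ge1$. ∎

**Lemma 7** *Let $S(B)\le1$, let $X$ be a minimizer for $(B,P)$, and let $D=D_{\tilde X}$.*

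*(i) For every interval $I$ of length 1, at most $K|B'|$ points $x\in X$ have $x_1\in I$.*

*(ii) $\displaystyle\int_{[0,1]\times B'}\big(\psi(D)-\psi(A+6)\big)_+\le K|B'|$.*

*Proof.* (i) Let $X_0$ be the set of these points. For $r\le1$, let $I^+$ be the $r$-neighbourhood of $I$. Replace $X_0$ by the set $Y$ that Lemma 4 attaches to $I^+\times B'$ at scale $r$.

Suppose that the nearest node of $y\in B$ was $x+\gamma$, where $x\in X_0$ and $\gamma$ is a period. Write $y-x-\gamma=r(s,z)$, and serve $y$ from $Y+\gamma_1\mathbf e_1$. By Lemma 4 and Jensen's inequality, the expected loss at $y$ is at most $r^\alpha h(|s|,0,z)$. The translates $B-\gamma$ do not overlap. So, by (11), the total expected loss is at most $Kr^d\#X_0$.

Choose $r$ so that $r^d$ is a constant with $Kr^d\le\frac1{36}\le\frac\lambda2$. Minimality and (10) give
$$\lambda\#X_0\le\lambda K_0r^{-d}|B'|+\tfrac\lambda2\#X_0 .$$

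(ii) Add a patch $Y$ of the wall $\{y_1=0\}$. By Jensen's inequality, the expected gain at a point of $[0,1]\times B'$ is at least $(\psi(D)-\psi(A+6))_+$. By minimality, the total gain is at most $\lambda\#Y\le\lambda K_0|B'|$. ∎

When a configuration is glued to its mirror image, no Voronoï cell crosses the mirror. Sliding the image along the mirror costs nothing. It also makes the two distance functions disagree on the mirror, so that each side can serve some points of the other side better.

**Proposition 8** *Let $S(B)\le1$, $1\notin P$ and $\#P\ge d/2$. Let $B^*$ be obtained from $B$ by doubling $L_1$. Then*
$$F(B^*,P\cup\{1\})\le F(B,P)-c/L_1 .$$

*Proof.* Let $X$ be a minimizer, $D=D_{\tilde X}$ and $m=\#P$. Write $y=(s,y')$ and $y'=(w,z)$, where $z$ collects the $m$ periodic coordinates. Let $y'$ be uniform in $B'$. For $x\in X$ and a Borel set $U\subset\mathbb R^{d-1}$,
$$\mathbf P\big(y'-x'-\gamma'\in U\text{ for some period }\gamma\big)\le|U|/|B'|. \tag{12}$$

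*Step 1: regularity near the wall.* We construct a set $\mathcal G\subset B'$ of probability at least $\frac34$, and constants $K_2$, $K_3\ge1$ and $\delta\in\,]0,1]$, such that for $y'\in\mathcal G$:

- (a) $D(s,y')\le A+K_2$ for $|s|\le1$;
- (b) $s\mapsto D(s,y')$ is $K_3$-Lipschitz on $[-1,1]$;
- (c) every nearest node $x=(x_1,x_w,x_z)$ of $(0,y')$ satisfies $|z-x_z|^2>\delta m$.

We exclude four events, each of probability at most $\frac1{16}$.

By (5), $\psi(A+t)-\psi(A+6)\to\infty$ as $t\to\infty$, uniformly in $d$. So Lemma 7(ii) provides $K_1$ such that, outside a first event, $D(s,y')\le A+K_1$ for some $s\in[0,1]$.

For $a>0$ and $p\ge1$, let $\mathcal N(a,p)$ be the event that some $x\in\tilde X$ has $x_1>p$ and $(x_1-1)^2+|y'-x'|^2\le A+a$. By (12) and Lemmas 3(i) and 7(i),
$$\mathbf P(\mathcal N(a,p))\le Ke^{a/\theta}\sum_{i\ge0}e^{-(p+i-1)^2/\theta}.$$
This is at most $\frac1{16}$ for some $p=p(a)$ that does not depend on $d$ or $B$. Outside $\mathcal N(a,p(a))$, if $|s|\le1$ and $D(s,y')\le A+a$, then every nearest node of $(s,y')$ has $0\le x_1\le p(a)$.

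Exclude $\mathcal N(K_1,p(K_1))$. There is then a node with $0\le x_1\le p(K_1)$ and $|y'-x'|^2\le A+K_1$. This gives (a) with $K_2=K_1+(p(K_1)+1)^2$.

Exclude $\mathcal N(K_2,p(K_2))$ as well. For $|s|\le1$, the minimum defining $D(s,y')$ can then be restricted to nodes with $0\le x_1\le p(K_2)$. This gives (b) with $K_3=2p(K_2)+2$.

If (c) now fails, some node has $x_1\le p(K_2)$, $|w-x_w|^2\le A+K_2$ and $|z-x_z|^2\le\delta m$. By (7), the last two conditions define a set of volume at most
$$b_m(\delta m)^{m/2}\int_{\mathbb R^{d-1-m}}e^{(A+K_2-|w|^2)/\theta}dw\le e^{1/2+K_2/\theta}\,(2\pi e^2\delta)^{m/2}.$$
When $m=d-1$, the integral is read as $e^{(A+K_2)/\theta}$. Since $m\ge1$, (12) and Lemma 7(i) show that this fourth event has probability at most $\frac1{16}$ for a small enough constant $\delta$.

*Step 2: the distance fluctuates along the wall.* Fix $w$ and let $u(z)=D(0,w,z)$. This function is periodic and Lipschitz. Moreover $u-|z|^2$ is concave, being an infimum of affine functions. So the distributional Laplacian of $u$ is at most $2m$. Thus, for every periodic Lipschitz function $\chi\ge0$,
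$$-\mathbf E_z[\nabla u\cdot\nabla\chi]\le2m\,\mathbf E_z\chi .$$
For a real number $a$, take $\chi=\min\big(\frac\delta2,(a+\frac\delta4-u)_+\big)$. We obtain
$$\mathbf E_z\big[\,|\nabla u|^2\,\mathbf 1_{\{|u-a|<\delta/4\}}\big]\le m\delta .$$
Almost everywhere, $\nabla u=2(z-x_z)$ for a nearest node $x$. By (c), it follows that
$$\mathbf P_z\big((w,z)\in\mathcal G,\ |u(z)-a|<\delta/4\big)\le\tfrac14 . \tag{13}$$

*Step 3: sliding.* Let $\zeta$ be an independent uniform shift in the periodic directions, and let $z^*=z+\zeta$ modulo the periods. Then $w$, $z$ and $z^*$ are independent and uniform. Apply (13) with $a=u(z^*)$. With probability at least $1-\frac14-\frac14-\frac14$, both $(w,z)$ and $(w,z^*)$ lie in $\mathcal G$ and $|u(z)-u(z^*)|\ge\delta/4$.

By symmetry, with probability at least $\frac18$, both points lie in $\mathcal G$ and $u(z)\ge u(z^*)+\delta/4$. On this event, for $0\le s\le\delta/(16K_3)$, property (b) gives
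$$D(s,w,z)-D(-s,w,z^*)\ge\delta/8 .$$
By (a) and (5), the corresponding values of $\psi$ differ by at least $\delta/(8+72K_2)$.

Now take $B^*=[-L_1,L_1]\times B'$. Use the nodes of $X$ together with their mirror images in $\{s=0\}$ shifted by $-\zeta$. The new squared distance at $(s,w,z)$ is at most
$$\min\big(D(s,w,z),\,D(-s,w,z+\zeta)\big).$$
Using the first term for $s>0$ and the second for $s<0$, and paying for $2\#X$ nodes, gives exactly $|B^*|F(B,P)$. Taking the minimum instead saves at least $c|B'|$ on average over $\zeta$. Since $|B^*|=2L_1|B'|$, the proposition follows. ∎

*Proof of (3).* Order the sides increasingly, and let $k=\lfloor d/2\rfloor$ and $P=\{k+1,\dots,d\}$. Clearly $e(B)+\lambda\ge F(B,\emptyset)\ge F(B,P)$. Apply Proposition 8 successively in the directions $1,\dots,k$. This is allowed because doubling a side decreases $S$. By Lemma 6,
$$e(B)+\lambda\ge J+\lambda+c\sum_{j\le k}\frac1{L_j}\ge J+\lambda+\frac c3S. \qquad∎$$

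## 5 How to build a wall: cutting

It remains to prove (4). Cutting $B$ out of a good periodic configuration does not give the prescribed number of nodes. We therefore quantize a long cylinder, cut out a piece containing the right number of nodes, and stretch that piece to the right length.

**Proposition 9** *There is a constant $S_0\in\,]0,1]$ such that $e(B)\le J+KS$ whenever $|B|=n$ and $S=S(B)\le S_0$.*

*Proof. Step 1: the cylinder.* By (1), there is an integer $T\ge L_1$ with $e([0,T]^d)\le J+S$. Extend an optimal set of this cube periodically, and shift it by a uniform vector of the cube. The resulting random set $Z$ has intensity at most 1, and $\mathbf E\psi(D_Z(y))\le J+S$ for every $y$.

Let $B_T=[0,T]\times B'$, so that $S(B_T)\le S\le1$. Keep the nodes of $Z$ lying in $\mathbb R\times B'$, and add an independent patch along each of the $2(d-1)$ lateral faces of $B_T$. By (10), the expected number of nodes per period is at most $(1+KS)|B_T|$.

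If $y\in B_T$ has lost its nearest node, that node was behind the hyperplane of a lateral face. We serve $y$ from the patch of this face. By (11), the expected loss due to a face orthogonal to $\mathbf e_j$ is at most
$$\frac{|B_T|}{L_j}\int_0^\infty\!\!\int_0^\infty\!\!\int_{\mathbb R^{d-1}}h(s,p,z)\,dz\,ds\,dp\le K\frac{|B_T|}{L_j}.$$
Summing over the faces, we get
$$F_T:=F(B_T,\{1\})\le J+\lambda+KS. \tag{14}$$

*Step 2: a piece with $n$ nodes.* Let $X$ be a minimizer for $(B_T,\{1\})$, with $N$ points, and let $D=D_{\tilde X}$. Enumerate $\tilde X=(x^{(i)})_{i\in\mathbb Z}$ so that $t_i=x_1^{(i)}$ is nondecreasing and $x^{(i+N)}=x^{(i)}+T\mathbf e_1$.

Put $n'=n-\lceil2K_0|B'|\rceil$. Since $1\le|B'|\le nS$, we have $n-n'\le KnS$, and $n'\ge1$ if $S_0$ is small. The boxes $Q_i=[t_i,t_{i+n'}]\times B'$, $1\le i\le N$, cover $B_T$ exactly $n'$ times modulo the period. Hence
$$\sum_{i=1}^N\Big(\int_{Q_i}\psi(D)+\lambda n'-F_T|Q_i|\Big)=0 .$$
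Choose an index $i$ whose term is nonpositive. Then $|Q_i|=\tau n$ for some $\tau>0$.

Keep the nodes $x^{(i)},\dots,x^{(i+n'-1)}$, and add a patch at each end of $Q_i$. This makes at most $n$ nodes. Every discarded node lies on or behind one of the two end walls. By (11) and Lemma 7(i), the expected loss on $Q_i$ is at most
$$K\sum_{l\in\mathbb Z}\big(e^{-(t_l-t_i)^2}+e^{-(t_l-t_{i+n'})^2}\big)\le K|B'|\le KnS.$$

For $\kappa>0$, let $f(\kappa)$ be the least mean of $\psi(D_Y)$ on $[0,\sqrt\kappa L_1]\times B'$ over all sets $Y$ of at most $n$ points. Thus $f(1)=e(B)$. Dividing the estimates above by $|Q_i|$ and using (14), we obtain
$$f(\tau^2)\le J+\lambda\Big(1-\frac1\tau\Big)+KS\Big(1+\frac1\tau\Big). \tag{15}$$

*Step 3: stretching.* Lemma 6 gives
$$f(\kappa)\ge J+\tfrac\lambda2\ln\kappa\qquad\text{for every }\kappa>0. \tag{16}$$
Together with (15) and (8), this yields $\ln\tau-1+1/\tau\le KS(1+1/\tau)$. The ratio $(\ln\tau-1+1/\tau)/(1+1/\tau)$ is at least $c\min(1,(\tau-1)^2)$. So, if $S_0$ is small, $|\tau-1|\le K\sqrt S\le\frac1{10}$. Take $\kappa=\tau^2$. Since $1-1/\tau\le\ln\tau$, (15) gives
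$$f(\kappa)\le J+\tfrac\lambda2\ln\kappa+KS.$$

The function $f$ is concave. Indeed, after a change of variable,
$$f(t)=\min_{\#Y\le n}\frac1n\int_B\min_{x\in Y}\psi\big(t(y_1-x_1)^2+|y'-x'|^2\big)\,dy ,$$
and concavity in $t$ is preserved by minima and by integrals. Using (16) at $2\kappa-1$, we conclude that
$$e(B)=f(1)\le2f(\kappa)-f(2\kappa-1)\le J+\frac\lambda2\ln\Big(1+\frac{(\kappa-1)^2}{2\kappa-1}\Big)+KS\le J+KS. \qquad∎$$

This proves (4) and completes the proof of Theorem 1.

The result can be compared with the values that Pagès [14] obtained by stochastic gradient for $\alpha=d=2$, where $J_{2,2}=\frac5{18\sqrt3}$. These values are numerical estimates, not certified minima. They give the following normalized excess.

| $n$ | 1 | 4 | 9 | 25 | 36 | 49 | 64 | 81 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| $\sqrt n\,\Delta_n$ | 0.04 | 0.08 | 0.12 | 0.16 | 0.19 | 0.20 | 0.21 | 0.21 | 0.22 |

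By Theorem 1, the slow convergence seen in those simulations is a property of the true minima, so no better optimization can remove it. The same holds in every dimension $d\ge2$, with $\sqrt n$ replaced by the number $n^{1/d}$ of nodes per axis.

The constants produced by our proof are far from the values in the table. We have not shown that $n^{1/d}\Delta_n$ converges, and our arguments do not cover general convex bodies or non uniform densities.
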